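# Does Depth Need an Order? Approximation Frontiers for Looped Networks with Interchangeable Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with $T$ separately stored layers of bounded size approximates Lipschitz functions on $[0,1]^d$ with error $T^{-2/d}$, whereas one layer repeated $T$ times gives only $T^{-1/d}$. Known constructions with the faster rate assign each layer a fixed place in the computation. We ask whether one fitted network can keep this rate when an adversary reorders its modules. We first show that it can, up to logarithms: there are $T$ modules whose composition has uniform error $\widetilde O(T^{-2/d})$ in each of the $T!$ orders. When $J$ modules are looped in equal stages of at least polylogarithmic length, the stages can be permuted with no loss in the sharp rate $(JT)^{-1/d}$. For arbitrary call counts, we determine the error over all orders up to logarithms. We then let the adversary also choose which $T$ of $J\ge T$ modules are called. With bounded weights, the optimal error is $(T+T^2/\log J)^{-1/d+o(1)}$, so the advantage of untied layers disappears gradually as the pool becomes exponentially large. All results assume exact arithmetic.

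## 1 Introduction

The layers of a trained network can be surprisingly interchangeable. Residual networks tolerate some deletion and swapping of blocks (Veit et al., 2016), and Transformers can be trained to run with layers dropped or shuffled (Fan et al., 2020; Freiberger et al., 2024). In these settings, one set of weights must serve many call sequences.

Approximation theory suggests that this flexibility should be expensive. Anonymous (2026) shows that $J$ stored modules and $T$ calls give optimal error $(JT)^{-1/d}$, and that the error depends on when each module is first called. There the weights are fitted after the sequence is fixed, so the modules can be relabeled by first appearance. A network that is already fitted has no such freedom: any of its modules may come last, or not at all. This raises two questions: *does the storage–computation frontier survive every reordering of one fitted network, and does it survive when the called modules are drawn from a larger pool?*

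The obvious repairs fail. The optimal constructions store each region of the target in the digits of one weight and read one digit per call. Suppose each code is copied into $s$ of $T$ untied layers. There are then $T/s$ codes, and calling the relevant layers last leaves time to read $O(s)$ digits. An erasure code avoids dependence on particular layers, but needs a symbol from each of $k$ modules. Extracting these symbols one module at a time allows about $T/k$ digits per module. Both repairs store $O(T)$ usable digits, as a single looped module does.

▷ **The frontier survives reordering.** For call counts $r_1\ge\dots\ge r_J$, one network attains error $(\sum_j jr_j)^{-1/d}$, up to logarithms, in every order. This is optimal up to those logarithms, and equals $\widetilde O(T^{-2/d})$ for untied layers. For permutations of equal, sufficiently long stages, no logarithm is lost. The main step combines the long codes of many modules in one register so that the required symbol of each remains recoverable. The cost of digit extraction is then paid once.

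▷ **Large pools have a different frontier.** If any $T$ distinct modules out of $J$ may be called, the effective budget under bounded weights is $T+T^2/\log J$, up to a factor $T^{o(1)}$. The upper bound lays out digits by Behrend's method for progression-free sets. The lower bound shows that a short list of the network's modules already determines the target.

## 2 Background and Related Work

### 2.1 Reordering and reuse in practice

Recurrent-depth language models vary the number of calls at test time (Geiping et al., 2025), and grouped and interleaved calls have been compared empirically (Csordás et al., 2024). Soft layer ordering uses different orders for different tasks (Meyerson & Miikkulainen, 2018). LayerShuffle is closest to our setting, since it asks all orders to solve the same task (Freiberger et al., 2024). These studies do not give approximation rates.

### 2.2 Theoretical perspectives

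The closest work is Anonymous (2026), whose model and single-sequence lower bound we use. Abadie et al. (2026) and Huang et al. (2026) construct one recurrent network that serves every running time. They repeat a single module, so no question of order arises. To our knowledge, the best previous guarantee valid in every order is $T^{-1/d}$, obtained by making all modules equal (Zhang et al., 2023).

**Table 1:** Uniform approximation of Lipschitz functions with $T$ calls to bounded-size modules.

| Work | Sequences served by one fitted network | Error |
|---|---|---|
| Yarotsky (2018) | One order of $T$ layers | $\asymp T^{-2/d}$ |
| Zhang et al. (2023) | One repeated module | $O(T^{-1/d})$ |
| Anonymous (2026) | One order of $J$ stages | $\asymp(JT)^{-1/d}$ |
| Theorem 1(a) | All orders of $T$ layers | $\widetilde\Theta(T^{-2/d})$ |
| Theorem 1(b) | All orders of $J$ long stages | $\asymp(JT)^{-1/d}$ |
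| Theorem 2 | Any $T$ of $J$ layers, in any order; bounded weights | $(T+T^2/\log J)^{-1/d+o(1)}$ |

Several of our tools are established. Increment coding comes from Yarotsky (2018), and the median of shifted grids from Lu et al. (2021) and Anonymous (2026). Simulation of programs by recurrent networks goes back to Siegelmann & Sontag (1995); Tian & Shen (2026) give a compilation lemma close to ours. Spreading data by polynomial evaluation is due to Reed & Solomon (1960) and underlies information dispersal (Rabin, 1989).

Chinese-remainder encodings appear in private information retrieval (Gentry & Ramzan, 2005) and in networks with nonstandard activations (Fan et al., 2026). Progression-free sets (Behrend, 1946) are used to isolate terms of a convolution in fast and coded matrix multiplication (Coppersmith & Winograd, 1990; Censor-Hillel et al., 2024). We use these two devices to read from many modules, arriving in an unknown order, through a state of fixed dimension.

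## 3 Networks with Interchangeable Modules

**Modules and calls.** A network consists of an affine map $A_{\rm in}:\mathbb R^d\to\mathbb R^m$, ReLU modules $G_1,\dots,G_J:\mathbb R^m\to\mathbb R^m$, and a ReLU readout $R_{\rm out}$. For $\sigma\in\{1,\dots,J\}^T$, it computes

$$\Phi^\sigma=R_{\rm out}\circ G_{\sigma_T}\circ\cdots\circ G_{\sigma_1}\circ A_{\rm in}.$$

The dimension $m$ and the numbers of coefficients and operations in each component are bounded by fixed constants. These depend only on $d$ and are large enough for our constructions. No component receives $\sigma$ as an input.

**Worst-case error.** Let $\mathcal F_d$ be the class of unit-Lipschitz functions $[0,1]^d\to[-1,1]$. For a family $\Sigma$ of sequences, define

$$\mathcal E_d(\Sigma)=\inf_{\mathcal A}\ \sup_{f\in\mathcal F_d}\ \inf_\theta\ \max_{\sigma\in\Sigma}\|f-\Phi^\sigma_{\mathcal A,\theta}\|_\infty .$$

The design $\mathcal A$ fixes the architectures and target-independent coefficients, and $\theta$ contains the remaining coefficients. The sequence is chosen last, so it may depend on the weights and the input. We write $\mathcal E_d^{\rm b}$ when all coefficients must also lie in $[-\Lambda_d,\Lambda_d]$, for any fixed, sufficiently large $\Lambda_d$. Constants $c_d,C_d$ depend only on $d$ and these fixed bounds. Logarithms are to base two.

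**The single-sequence bound.** Let $W(\sigma)=\sum_{t=1}^T|\{\sigma_1,\dots,\sigma_t\}|$ be the area under the access curve. Theorem 2 of Anonymous (2026) gives

$$\mathcal E_d(\{\sigma\})\ge c_dW(\sigma)^{-1/d}.\tag{1}$$

## 4 The Frontier under Reordering

For counts $r_1\ge\dots\ge r_J\ge1$ with sum $T$, let $\Sigma(r)$ contain all sequences that call module $j$ exactly $r_j$ times. Put $V(r)=\sum_j jr_j$. When $J$ divides $T$, let $\Pi_{J,T}$ contain the $J!$ sequences that call each module in one stage of $T/J$ consecutive calls.

**Theorem 1 (One network for all orders).** *There is an absolute constant $a$ such that the following hold.*

*(a) For all call counts $r$,*

$$c_dV(r)^{-1/d}\le\mathcal E_d(\Sigma(r))\le C_d\left(\frac{\log^a(2T)}{V(r)}\right)^{1/d}.$$

*(b) If $J$ divides $T$ and $T/J\ge\log^a(2T)$, then $\mathcal E_d(\Pi_{J,T})\asymp_d(JT)^{-1/d}$.*

**The value of knowing the order.** The quantity $V(r)$ is the access area of the sequence that runs stages $1,\dots,J$ in turn. Serving all orders with one network is therefore only logarithmically harder than serving this one order with a network fitted to it. Equal counts give $V(r)\asymp JT$. In particular, $J=T$ gives error $\widetilde O(T^{-2/d})$ under every permutation of the layers.

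### 4.1 Proof scheme

The lower bounds follow from (1). The upper bounds have three steps, proved in Appendices A and B.

*(i) Disperse the target.* Divide the cube into blocks, and describe the target on block $y$ by a polynomial $g_y$ of degree less than $k$ over a prime field. Module $j$ holds the share $g_y(j)$ of every block. The shares of any $k$ modules determine the target to the required accuracy.

*(ii) Gather one share from each module.* Module $j$ stores a single integer $e_j$ whose residue modulo a prime $p_{j,y}$ is its share of block $y$. After locating the input's block, the network accumulates the numerator and denominator of

$$\sum_{j\text{ sampled}}\frac{e_j}{p_{j,y}}$$

over whichever modules it meets. Each term costs polylogarithmically many calls, because multiplying a register by the stored weight $e_j$ is an affine operation.

*(iii) Decode once.* The fractional part of this sum determines all the required shares. One long division removes the integer part. Every $e_j$ can therefore have $\Theta(T)$ bits, and the network represents $\Theta(kT)$ bits of the target.

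## 5 How Pool Size Affects Approximation

We now allow modules to be omitted. For $J\ge T$, let $\mathcal D_{J,T}$ contain all sequences of $T$ distinct labels from $\{1,\dots,J\}$. All these sequences have the same access curve, and each has optimal error of order $T^{-2/d}$ when fitted separately.

**Theorem 2 (Any $T$ modules out of $J$).** *For $J\ge T\ge2$, put $N=T+T^2/\log(2J/T)$. Then, for an absolute constant $C$,*

$$c_dN^{-1/d}\le\mathcal E_d^{\rm b}(\mathcal D_{J,T})\le C_d\,2^{C\sqrt{\log T}}\,N^{-1/d}.$$

**From untied to fully shared rates.** If $\log J\asymp T^\beta$ with $0<\beta\le1$, then

$$\mathcal E^{\rm b}_d(\mathcal D_{J,T})=T^{-(2-\beta)/d+o(1)}.$$

Every polynomial-size pool retains the untied exponent $2/d$, although $J=T^2$ already forces an extra factor $(\log T)^{1/d}$. With an exponential pool, $T$ distinct layers have the same exponent as one repeated layer. The case $J=T$ shows that bounded weights suffice for the exponent $2/d$ under shuffling.

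### 5.1 Proof scheme

**Upper bound.** The sampled codes are added with shifts that depend on the requested block. Shares occupy positions on a paraboloid, and the shifts are parallel to its tangent plane at the requested share. Strict convexity keeps the requested shares clear of all other digits. The unwanted shares overlap one another, which keeps the sum short (Appendix C).

**Lower bound.** With bounded weights, only $2^{O(T)}$ states can be told apart. Fix one repetition-free history for each reachable state. A random list of $O(1+T/\log(2J/T))$ modules mostly avoids every one of these histories. We can then advance the computation using only listed modules, replacing the history after each step. Hence the listed modules, rounded to $O(T)$ bits each, determine the target (Appendix D).

## 6 Extensions

**Hölder targets.** For the bounded unit $\alpha$-Hölder class, $0<\alpha\le1$, both theorems hold with $1/d$ replaced by $\alpha/d$. In Lemma 5, use quantization step $2^{-\lfloor\alpha h\rfloor}$; neighboring values still differ by at most two steps. In Appendix D, use grid values $\pm M^{-\alpha}/2$. The Hölder form of (1) follows from Lemma 14 and Appendix B.4 of Anonymous (2026).

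**Growing weights.** The exponent in Theorem 2 is unchanged if coefficients may be as large as $\Lambda=2^{T^{o(1)}}$. In Appendix D one then has $\log K=O_d(\log\Lambda)$, so the list length and the bits per listed module each grow by a factor $T^{o(1)}$.

## 7 Discussion

The gain from storing many modules requires that many be visited early. Our results show that it hardly matters which ones are, unless the pool is extremely large.

**Limitations and future work.** The constructions use long weights and exact arithmetic. They do not show that training finds these weights, or that trained networks tolerate shuffling by this mechanism. Our module sizes depend only on $d$, but we do not match the $\widetilde O(d^2)$ count of Anonymous (2026). We also leave open whether shuffling $T$ untied layers must lose an unbounded factor, and whether the lower bound of Theorem 2 holds for unrestricted weights.

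## A From Retrieval to Approximation

We reduce both upper bounds to retrieving one string from a table. We may assume that $T$ exceeds a constant depending on $d$. For smaller $T$, zero output gives the upper bounds after enlarging $C_d$.

### A.1 Programs as modules

A *program* has a fixed number of real registers and instructions. Each instruction updates the registers by a ReLU map of fixed size, usually an affine one. It chooses between two successors according to whether an affine test is positive. One instruction, called *sample*, has coefficients that depend on the module being called. All others are common to the modules. Halting is an identity instruction that repeats.

A run is *$\Lambda$-regular* if its registers stay in $[-\Lambda,\Lambda]$ and no executed test has a value in $(0,1/\Lambda)$.

**Lemma 3 (Compilation).** *For every program and $\Lambda\ge1$, there are ReLU modules that execute one instruction per call on all $\Lambda$-regular runs. Their size is independent of $\Lambda$ and of the program's coefficient values. Their coefficients are bounded in terms of $\Lambda$, the program's size, and the magnitudes of its coefficients.*

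*Proof.* The state holds the registers and one indicator $s_i$ per instruction. With $\rho(v)=\max\{v,0\}$, put

$$\chi(s,v)=\rho(v)-\rho(v-\Lambda s)-\rho(-v)+\rho(-v-\Lambda s).$$

Then $\chi(0,v)=0$ for all $v$, and $\chi(1,v)=v$ for $|v|\le\Lambda$. If instruction $i$ proposes the register vector $v_i$, the new vector is $\sum_i\chi(s_i,v_i)$, coordinatewise.

For its test value $\tau_i$, let $b_i=\rho(\Lambda\tau_i)-\rho(\Lambda\tau_i-1)\in[0,1]$. Add $\rho(s_i+b_i-1)$ and $\rho(s_i-b_i)$ to the new indicators of its two successors. Both terms vanish when $s_i=0$. On a regular run, they select the correct successor when $s_i=1$. □

Call a routine *bounded* if its coefficients and regularity constant are bounded independently of the budgets and the data.

**Tapes.** Represent a stack $a_1a_2\dots$ over $\{1,\dots,s\}$ by $z=\sum_i2a_i(2s+2)^{-i}$, with $z=0$ for the empty stack. Since $(2s+2)z\in[2a_1,2a_1+1)$, the top symbol can be tested with margin $1/2$. Pushing and popping a known symbol are affine. With two stacks per tape, a multitape Turing machine is therefore a bounded routine, at constant cost per step. Target-independent advice is placed on a tape by a bias of $A_{\rm in}$.

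We use the following standard algorithms. On inputs of total bit length $n$, each takes $n\log^{O(1)}n$ Turing steps:

- sorting, integer multiplication and division, and modular inversion;
- multiplying a list of integers, adding a list of fractions, and reducing an integer modulo every member of a list;
- polynomial interpolation over a prime field.

See von zur Gathen & Gerhard (2013, Chapters 8–11) for the arithmetic. The product and remainder trees involved are processed level by level in sequential scans. Primality is decidable in polynomial time (Agrawal et al., 2004).

**Lemma 4 (Reading digits).** *Fix $\eta\in(0,1/2]$. If $u\in[0,1)$ and $\operatorname{dist}(2^hu,\mathbb Z)\ge\eta$, a bounded routine writes $\lfloor2^hu\rfloor$ on a tape and replaces $u$ by the fractional part of $2^hu$. It uses $O_\eta(h^2)$ instructions.*

*Proof.* Repeat the following $h$ times. Double $u$, set $v=u-1$, and apply $v\leftarrow\operatorname{clip}_{[-1,1]}(2v)$ a total of $h+\lceil\log(1/\eta)\rceil$ times. If $v>0$, write one and subtract one from $u$; otherwise write zero. Before amplification, $|v|\ge2^{-h}\eta$, so the tested value is $\pm1$. Loop counters are kept in unary on tapes. □

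### A.2 Uniform accuracy from a retriever

Let $\Sigma$ be a family of sequences of length $T$. A *$(Y,D)$-retriever* is a program with the following property. For every table of $Y$ strings of $D$ bits, its sample coefficients can be chosen so that, given an index $y$, it writes string $y$ on a tape within $T/2$ calls. This must hold for every $y$, every $\sigma\in\Sigma$, and every starting time at most $T/4$. Our retrievers have size independent of the budgets.

**Lemma 5 (Reduction).** *Suppose $1\le Y\le T$ and $4\log T\le D\le T/\log^2T$. A $(Y,D)$-retriever gives $\mathcal E_d(\Sigma)\le C_d(YD)^{-1/d}$. A bounded retriever gives the same bound for $\mathcal E^{\rm b}_d(\Sigma)$.*

*Proof.* *Step 1. Choose shifted grids.* Put

$$h_1=\lfloor d^{-1}\log Y\rfloor,\qquad h_2=\lfloor d^{-1}\log(D/6)\rfloor,\qquad h=h_1+h_2.$$

For large $T$, we have $1\le h\le2\log T\le D/2$ and $2^{-h}\le C_d(YD)^{-1/d}$. For $0\le\nu\le2d$, define

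$$\delta_\nu=\frac{\nu2^{-h}}{2d+1},\qquad u_\nu=\frac x2+\delta_\nu\mathbf 1\in[0,1)^d,\qquad f_\nu(u)=f\big(\operatorname{clip}_{[0,1]^d}(2u-2\delta_\nu\mathbf 1)\big).$$

Then $f_\nu$ is 2-Lipschitz and $f_\nu(u_\nu)=f(x)$. Call $\nu$ *good* for $x$ if every coordinate of $2^hu_\nu$ is at distance at least $1/(4d+2)$ from the integers. Each coordinate excludes at most one $\nu$, so at least $d+1$ shifts are good.

*Step 2. Encode the blocks.* Divide the cube into $2^{dh_1}\le Y$ blocks, each containing $F=2^{dh_2}\le D/6$ cells of side $2^{-h}$. Assign to a cell the value of $\lfloor2^hf_\nu\rfloor$ at its lower corner. Values of adjacent cells differ by at most two. Along a snake path through a block, the first value and all increments take at most $h+2+3(F-1)\le D$ bits. These strings form the table for shift $\nu$.

*Step 3. Decode.* For a good shift, Lemma 4 finds the block and cell in $O_d(\log^2T)\le T/4$ calls. Run the retriever. Then follow the path, adding increments until the cell is reached, and convert the resulting integer times $2^{-h}$ to a register value by halving and adding. This takes $O_d(D\log T)\le T/4$ calls. The result is within $(2\sqrt d+1)2^{-h}$ of $f(x)$.

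The part of a good run after digit reading depends only on the table, the sequence and the cell. There are finitely many of these, so one $\Lambda$, independent of $f$, makes all good runs regular. All routines outside the retriever are bounded.

*Step 4. Take the median.* Compile the $2d+1$ programs by Lemma 3 and run them on disjoint state coordinates. Let the readout be the median of their outputs, computed by a sorting network of minima and maxima. A strict majority of the outputs satisfy the error bound, so their median does too. □

### A.3 Shares

Put $w=4\lceil\log(2\max\{J,T\})\rceil$ and fix a prime $q\in(2^w,2^{w+1})$ as advice. When $D=kw$, regard string $y$ as the $k$ coefficients of a polynomial $g_y\in\mathbb F_q[X]$ of degree less than $k$. Define

$$c_{j,y}=g_y(j)\in\{0,\dots,q-1\}.$$

Since $q>J$, any $k$ pairs $(j,c_{j,y})$ with distinct labels determine string $y$. Interpolation recovers it in $kw\log^{O(1)}(kw)$ steps. Also $D\ge4\log T$, as Lemma 5 requires.

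## B Proof of Theorem 1

Here $J\le T$, so $w=4\lceil\log(2T)\rceil$.

### B.1 Gathering residues

**Lemma 6 (Indexed primes).** *For large $T$, there are distinct primes $p_1,\dots,p_{T^2}$ in $(2^{w+1},2^{w+4})$ such that $p_i$ is computable from $i$ and $O(w^3)$ advice bits in $w^{O(1)}$ steps.*

*Proof.* Let $P=2^{w+1}\ge T^4$. Draw $\ell=Cw^2$ independent uniform integers $s_1,\dots,s_\ell$ from $[P,4P)$. For each $i\le T^2$, the range of $s_1+i$ contains $[2P,4P)$. By Chebyshev's estimates, $s_1+i$ is prime with probability at least $c/w$.

For large $C$, the probability that some $i$ has no prime among its $\ell$ translates is at most $T^2e^{-c\ell/w}<1/2$. The probability that two offsets are within distance $T^2$ is at most $\ell^2T^2/P<1/2$. Fix offsets avoiding both events, and let $p_i$ be the first prime in $s_1+i,\dots,s_\ell+i$. The separation of the offsets makes these primes distinct. □

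For $Y\le T$, assign one of these primes to each pair $(j,y)$, in lexicographic order, and call it $p_{j,y}$.

**Lemma 7 (Residue gathering).** *Let $n,Y\le T$. There is a program that, given $y$, executes $n$ samples and writes $(j,c_{j,y})$ for every sampled module $j$. It uses at most $C_0Yw+nw^{C_0}$ instructions, where $C_0\ge1$ is absolute. It is correct whichever modules are sampled, including repeated ones.*

*Proof.* By the Chinese remainder theorem, choose integers $0\le e_j<2^{Y(w+4)}$ with

$$e_j\equiv c_{j,y}\pmod{p_{j,y}}\qquad\text{for every }y.$$

*Accumulate.* Start with registers $A=0$ and $Q=1$. In module $j$, the sample instruction sets $U\leftarrow e_jQ$ and loads a stack holding the label $j$. Both updates are affine. The subsequent instructions record $j$, compute $p=p_{j,y}$, and perform

$$(A,Q)\leftarrow(pA+U,\ pQ).$$

Each multiplication by $p$ takes $O(w)$ doublings and additions, guided by the bits of $p$. The round increases $A/Q$ by $e_j/p$.

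Let $S$ be the set of sampled labels, let $m_j$ count the samples of $j$, and abbreviate $\pi_j=p_{j,y}$. After $n$ rounds,

$$\frac AQ=\sum_{j\in S}\frac{m_je_j}{\pi_j}\le n2^{Y(w+4)},\qquad Q=\prod_{j\in S}\pi_j^{m_j}<2^{n(w+4)}.\tag{2}$$

*Reduce.* Set $Z=Q$ and double it until $Z>A$. While $Z>Q$, halve $Z$ and subtract it from $A$ if $A\ge Z$. This leaves $\bar A=A\bmod Q$, and by (2) it takes $O(Yw)$ instructions. The same procedure with divisor one, recording the quotient bits, writes $\bar A$ on a tape in $O(nw)$ instructions.

*Separate.* On the tapes, compute $Q$ from the recorded labels, and then

$$Q_0=\prod_{j\in S}\pi_j,\qquad A_0=\frac{\bar AQ_0}{Q},\qquad A_1=\sum_{j\in S}\frac{m_jQ_0}{\pi_j}.$$

By (2), $A_0$ is an integer congruent to $\sum_jm_je_jQ_0/\pi_j$ modulo $Q_0$. Modulo $\pi_j$, only the $j$th term survives in either sum. Hence

$$A_0\equiv c_{j,y}A_1\pmod{\pi_j}.$$

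The primes are distinct and $1\le m_j\le T<\pi_j$, so $A_1$ is invertible modulo $\pi_j$. Since $c_{j,y}<q<\pi_j$, the congruence determines the share. The data involved have $O(nw)$ bits, so the algorithms of Appendix A.1 recover all shares in $nw^{O(1)}$ steps. □

### B.2 Fitting the budgets

Choose $L=w^{C_1}$, with $C_1\ge3$ absolute, so that Lemma 7 followed by interpolation with $k\le n$ takes at most $C_0Yw+nL$ instructions. Set $Y=\lfloor T/(4C_0w)\rfloor$. Then the first term is at most $T/4$, and $YD=Ykw\gtrsim kT$. In the applications below, $kL\le T$, which gives $D\le T/\log^2T$.

**Permuted stages.** For a suitable $a$ and large $T$, the hypothesis of part (b) gives $T/J\ge8L$. Take $n=k=\lceil J/8\rceil$, and use a countdown register to wait $T/J$ calls between consecutive samples. The samples then fall in different stages, so their labels are distinct.

Waiting costs $(n-1)T/J\le T/8$ calls, and $nL\le JL\le T/8$. The total is at most $T/2$. Lemma 5 gives error at most $C_d(JT)^{-1/d}$. The lower bound follows from (1) and $W(\sigma)\le JT$. This proves part (b).

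**Bounded multiplicities.** Suppose that each module is called at most $\mu$ times, in any order. Take $n=\lfloor T/(4L)\rfloor$ and $k=\lceil n/\mu\rceil$. Any $n$ calls include at least $k$ distinct labels, so we again have a retriever. Lemma 5 bounds the error by

$$C_d\big(\mu L/T^2\big)^{1/d}.\tag{3}$$

After enlarging $C_d$, this also holds for small $T$.

**Arbitrary counts.** Let $s$ maximize $j^2r_j$. Then

$$V(r)=\sum_j\frac{j^2r_j}{j}\le s^2r_s(1+\ln J).$$

Keep the modules with $s/2\le j\le s$ and make all others the identity. The retained counts lie in $[r_s,4r_s]$, so their total $T'$ is at least $sr_s/2$. Deleting identity calls from any sequence in $\Sigma(r)$ leaves a sequence of length $T'$ with multiplicities at most $\mu=4r_s$. Moreover,

$$\frac{T'^2}{\mu}\ge\frac{s^2r_s}{16}\ge\frac{V(r)}{16(1+\ln J)}.$$

Applying (3) with $T'$ in place of $T$ proves the upper bound in part (a). The sequence running stages $1,\dots,J$ has $W=V(r)$, so (1) proves the lower bound. □

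## C The Upper Bound for Large Pools

### C.1 A layout that isolates the requested shares

**Lemma 8 (Positions and shifts).** *For $n\ge2$, there are integers $\phi(y)$ and $\psi_y(v)$ in $[0,n2^{O(\sqrt{\log n})}]$, for $0\le y,v<n$, computable in $\log^{O(1)}(2n)$ steps. The map $\phi$ is injective, each $\psi_y$ is increasing with $\psi_y(0)=0$, and*

$$\phi(y')+\psi_y(v')=\phi(y)+\psi_y(v)\quad\Longrightarrow\quad(y',v')=(y,v).\tag{4}$$

*Proof.* Put $s=\lceil\sqrt{\log n}\rceil$, $M=2^s$ and $Z=4sM^2$. Write $\vec y\in\{0,\dots,M-1\}^s$ for the base-$M$ digits of $y$. The linear map

$$\lambda(\vec a,z)=z+Z\sum_{i=0}^{s-1}a_i(2M)^i$$

is injective on the integer points of $[0,2M)^s\times[0,Z)$. Its values there are less than $Z(2M)^s\le n2^{O(s)}$. Define

$$\phi(y)=\lambda(\vec y,|\vec y|^2),\qquad\psi_y(v)=\lambda(\vec v,2\langle\vec v,\vec y\rangle).$$

Both maps are strictly increasing, and $\psi_y(0)=0$. The arguments of $\lambda$ for both sums in (4) lie in the box above. Equality therefore gives

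$$\vec y\,'-\vec y=\vec v-\vec v\,',\qquad|\vec y\,'|^2-|\vec y|^2=2\langle\vec v-\vec v\,',\vec y\rangle.$$

Substitution yields $|\vec y\,'-\vec y|^2=0$. Thus $y'=y$, and then $v'=v$. □

### C.2 A bounded retriever

Suppose $n\ge2$ and $n,w\le T$. Take $Y=k=n$, and let $B$ be the least power of two with $B\ge4n$. Divide a fractional base-$B$ expansion into slots of $w+1$ digits, numbered from zero. Module $j$ stores the bits $c_{j,y,i}$ of each share $c_{j,y}$ in slot $\phi(y)$:

$$e_j=\sum_{y=0}^{n-1}\sum_{i=1}^{w+1}c_{j,y,i}\,B^{-(w+1)\phi(y)-i}.$$

**Accumulate.** The sample instruction performs $A\leftarrow A+e_j$ and loads a stack holding $j$. Given $y$, start with $A=0$. For $v=n-1,\dots,0$, sample once and record the label $j_v$. If $v>0$, then shift $A$ right by $\psi_y(v)-\psi_y(v-1)$ slots, using repeated halving. The result is

$$A=\sum_{v=0}^{n-1}B^{-(w+1)\psi_y(v)}e_{j_v}.$$

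Every summand has digits in $\{0,1\}$. The digits of $A$ are therefore at most $n$, no carries occur, and $0\le A\le n/(B-1)\le1/3$ throughout. By (4), slot $\phi(y)+\psi_y(v)$ contains exactly the bits of $c_{j_v,y}$.

**Read.** The number $BA$ is the leading digit plus a tail in $[0,1/3]$. Apply Lemma 4 to $A+1/(2B)$, with $h=\log B$ and $\eta=1/6$. This writes the leading digit and leaves the tail plus $1/2$. Subtract $1/2$ and repeat.

Since $\psi_y$ is increasing, one scan collects all $n$ shares. For a sequence in $\mathcal D_{J,T}$ their labels are distinct, so interpolation recovers string $y$. All counters are kept on tapes, and every routine used is bounded.

### C.3 Fitting the budget

There are $nw2^{O(\sqrt{\log n})}$ digits to shift and read, each at cost $\log^{O(1)}T$. Recording the labels and interpolating cost $nw\log^{O(1)}T$. The total is at most $nw\Gamma/2$, where $\Gamma=2^{C\sqrt{\log T}}\ge\log^2T$ for a suitable absolute $C$.

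Take $n=\lfloor T/(w\Gamma)\rfloor$. If $n\ge2$, we obtain a bounded retriever with $D=nw\le T/\log^2T$ and

$$YD=n^2w\ge\frac{T^2}{4w\Gamma^2}.$$

There is also a trivial bounded retriever with $Y=1$ and $D=\lfloor T/\log^2T\rfloor$, in which every module stores the same stack. It has $YD\ge T/(2\Gamma)$, and this is at least $T^2/(4w\Gamma^2)$ when $n<2$. The better available retriever therefore has

$$YD\gtrsim\frac{T+T^2/w}{\Gamma^2}.$$

Finally, $w\lesssim\log(2J/T)\log(2T)$. Lemma 5 now gives the upper bound in Theorem 2. □

## D The Lower Bound for Large Pools

If $J<8T$, or if $T$ is bounded in terms of $d$, the claim follows from (1). Assume that $J\ge8T$ and $T$ is large. Suppose that every $f\in\mathcal F_d$ has a network with bounded coefficients and error at most $\varepsilon$ on all of $\mathcal D_{J,T}$. Fix one such network for each $f$.

**Step 1. Discretize states and coefficients.** The size bounds allow finitely many component architectures. Induction over their operations gives a constant $K\ge2$ such that, in the maximum norm, every component $G$ satisfies the following:

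- it is $K$-Lipschitz;
- $1+\|G(z)\|\le K(1+\|z\|)$;
- changing its coefficients by at most $\eta$, within the allowed range, changes $G(z)$ by at most $K\eta(1+\|z\|)$.

Every state reached within $T$ calls therefore has $1+\|z\|\le K^{T+2}$. Partition this range into $2^{O_d(T)}$ cells of diameter at most $\delta=K^{-2T-4}$.

The *type* of a component records its architecture and, for each coefficient, the interval containing it in a fixed partition of mesh $\delta K^{-T-3}$. There are $2^{O_d(T)}$ types. Two components of the same type differ by at most $\delta$ on the above range.

**Step 2. Choose witnesses and a short list.** Fix a set $X\subset[0,1]^d$ of at most $2^T$ points, and consider the network for $f$. Take $x\in X$, a time $0\le t\le T$, and a state cell. If some repetition-free sequence of length $t$ takes $x$ into that cell, fix one and call it the *witness* of this triple. There are fewer than $2^S$ witnesses, where $S=C_1T$ and $C_1$ is independent of $X$ and $f$. Put

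$$b=\left\lceil\frac{2S}{\log(J/(4T))}\right\rceil.$$

Draw labels $j_1,\dots,j_b$ independently and uniformly. A witness contains at most $T$ labels. The probability that it contains $j_i$ for at least half of the indices $i$ is at most

$$2^b(T/J)^{b/2}=(4T/J)^{b/2}\le2^{-S}.$$

By a union bound, we can fix a list for which every witness contains fewer than half of the entries.

The *signature* of $f$ is the list of types of $A_{\rm in},R_{\rm out},G_{j_1},\dots,G_{j_b}$. It does not record the labels themselves. There are at most $2^{C_2bT}$ signatures.

**Step 3. The signature determines the target.** Suppose $f$ and $f'$ have the same signature, with lists $(j_i)$ and $(j'_i)$. We claim that

$$|f(x)-f'(x)|\le2\varepsilon+2^{-T}\qquad\text{for all }x\in X.\tag{5}$$

Fix $x$. We construct witnesses $\omega_t$ and $\omega'_t$ of length $t$ in the two networks, reaching states $z_t$ and $z'_t$ from $x$. Start with the empty sequences, so that $\|z_0-z'_0\|\le\delta$.

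Given $\omega_t$ and $\omega'_t$, each excludes fewer than half of the list indices. Some $i$ therefore has $j_i\notin\omega_t$ and $j'_i\notin\omega'_t$. Append these labels to the respective sequences. Both extensions are repetition-free, so the cells they reach have witnesses $\omega_{t+1}$ and $\omega'_{t+1}$.

The appended modules have the same type, and passing to a witness moves each state by at most $\delta$. Hence

$$\|z_{t+1}-z'_{t+1}\|\le K\|z_t-z'_t\|+3\delta.$$

It follows that $\|z_T-z'_T\|\le3\delta K^{T+1}$, and the two outputs differ by at most $4\delta K^{T+2}\le2^{-T}$. Both $\omega_T$ and $\omega'_T$ belong to $\mathcal D_{J,T}$, so the outputs are within $\varepsilon$ of $f(x)$ and $f'(x)$, respectively. This proves (5).

**Step 4. Count targets.** Put $M=\lfloor(C_2bT)^{1/d}\rfloor+1$, and let $X$ consist of the $M^d$ centers of the grid cubes of side $1/M$. Since $b=O_d(T)$, we have $M^d\le2^{T-1}$ for large $T$.

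Every assignment of values $v_\xi=\pm1/(2M)$ to the points $\xi\in X$ extends to a member of $\mathcal F_d$: take $\min_\xi\{v_\xi+\|x-\xi\|_2\}$ and clip it to $[-1,1]$. There are $2^{M^d}>2^{C_2bT}$ assignments, so two distinct ones share a signature. By (5), $1/M\le2\varepsilon+2^{-T}$. Since $2^{-T}\le1/(2M)$,

$$\varepsilon\ge\frac1{4M}\ge c_d(bT)^{-1/d}.$$

For $J\ge8T$, we have $\log(J/(4T))\ge\frac14\log(2J/T)$. Thus $bT\lesssim_dT+T^2/\log(2J/T)$, which completes the proof of Theorem 2. □
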